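# A SHORT PROOF OF THE RISK BOUND FOR ROBUST COMBINATION OF MODEL SELECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei and Yang (2012) proved an oracle inequality under absolute loss for the sequentially averaged, unit-scale version of their $l_1$-ARM. We give a short, self-contained proof. For iid data and uniformly bounded candidate estimators, it yields both parts of their theorem at once, with an explicit constant and no condition on the noise. The argument follows the weight of the best candidate and controls each update by interchanging the indices of a double sum. In the same setting, a separate argument shows that the rate $\sqrt{\log(K_s)/n}$, for $K_s$ retained candidates and $n$ observations, holds for every tuning parameter of at least that order.

**Key words and phrases:** Absolute loss, ARM, exponential weights, oracle inequality, symmetrization.

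## 1. Introduction

When several model selection methods are available for a prediction problem, a weighted average of their estimates can do almost as well as the best one. Yang (2001) and Catoni (2004) established results of this kind under quadratic loss. To limit the influence of outliers, Wei and Yang (2012) computed the weights from absolute errors. They bounded the risk of the resulting method, $l_1$-ARM, allowing for a preliminary screening of the candidates.

Their proof bounds a log-Laplace transform by Lemma 3.6.1 of Catoni (2004), and controls the remainder through an exponential moment of the noise. It then adds a quadratic term to the loss, as in Shan and Yang (2009), and removes it by a variance condition. A further argument improves the screening term when the noise has median zero.

A shorter proof can be assembled from the literature on exponential weights (Littlestone and Warmuth (1994)). One shifts and rescales the losses into $[0,1]$, applies Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), and passes from cumulative loss to risk as in Cesa-Bianchi, Conconi, and Gentile (2004). Lemma 4.1 of Juditsky, Rigollet, and Tsybakov (2008) offers a similar route. Both are completed by the lemma of Hoeffding (1963). A common variant uses a second-order expansion instead, and restricts the tuning parameter (e.g., Lattimore (2024, Theorem 7.7)). These are the simplest earlier arguments that we know. They need no condition on the noise, and Audibert (2009, Corollary 7.1) stated a bound of that type under absolute loss for another estimator.

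Our proof keeps the telescoping product common to these arguments, which goes back to Barron (1987), and reduces the rest to one display. We follow the weight of a single candidate, as is done in Lattimore (2024), and symmetrize over two draws from the weights. Audibert (2009, Section 6) used this symmetrization for a randomized procedure with variance-penalized weights, and it is also a familiar way to obtain Hoeffding's lemma with a weaker constant. The devices are thus known, and what we contribute is their arrangement. For iid data and uniformly bounded candidates, we obtain the following.

1. Both parts of the theorem of Wei and Yang follow from one inequality, (5.4) below. No auxiliary lemma, modified loss, moment condition, or upper limit on the tuning parameter is used.
2. By a separate argument, the tuning parameter may be arbitrarily large without affecting the rate. This result is not needed for the first.

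Section 2 defines the estimator, and Section 3 states the results. Section 4 contains some closing comments. The proofs are in the Appendix.

## 2. The Combining Method

Let $(\mathbf{x},Y)$ and $(\mathbf{x}_i,Y_i)$, $1\le i\le n$, be iid, with $n=2m$. The first $m$ observations, denoted by $Z^{(1)}$, determine

- the estimators $\hat f_j$, for $j$ in a finite set $\Gamma$ of $K$ methods;
- a nonempty screened set $\Gamma_s\subseteq\Gamma$, of size $K_s$;
- a tuning parameter $\eta>0$.

When $K_s=1$ the value of $\eta$ is irrelevant. We then also allow $\eta=0$, and read $\log(K_s)/\eta$ as zero.

For $j\in\Gamma_s$ and $m+1\le i\le n+1$, let

$$
W_{j,i}=\frac{\exp\big(-\eta\sum_{l=m+1}^{i-1}|Y_l-\hat f_j(\mathbf{x}_l)|\big)}{\sum_{k\in\Gamma_s}\exp\big(-\eta\sum_{l=m+1}^{i-1}|Y_l-\hat f_k(\mathbf{x}_l)|\big)},
$$

so that $W_{j,m+1}=1/K_s$. The combined estimator is

$$
\tilde f(\mathbf{x})=\frac1m\sum_{i=m+1}^{n}\sum_{j\in\Gamma_s}W_{j,i}\hat f_j(\mathbf{x}).
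$$

This is the estimator in Theorem 1 of Wei and Yang (2012), where the scale estimates are set to one. The weights $W_{j,n+1}$ appear only in the proof.

## 3. Theory

Let $j_*$ minimize $E|Y-\hat f_j(\mathbf{x})|$ over $\Gamma$. With $f(\mathbf{x})=E(Y|\mathbf{x})$ and $\varepsilon=Y-f(\mathbf{x})$, Wei and Yang (2012) work with four conditions.

*Condition 1:* $|f|\le A/2$, and $|\hat f_j|\le A/2$ for all $j\in\Gamma$, where $A>0$.

*Condition 2:* $E(\varepsilon^2|\mathbf{x})\le B^2$ almost surely.

*Condition 3:* $E(e^{t|\varepsilon|}|\mathbf{x})\le H(t)<\infty$ almost surely for $|t|\le t_0$, where $t_0>0$ and $H$ is monotone.

*Condition 4:* Given $\mathbf{x}$, the error $\varepsilon$ has median zero.

For a suitably small $\eta$, of order $\sqrt{\log(K_s)/n}$, their theorem gives (3.2) below under Conditions 1–4. Under Conditions 1–3, it gives the same bound with $A+B$ in place of $A$. Their constant $C$ involves $t_0$, $A$, and $B$. We need only the bound on the estimators.

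**Theorem 1.** *In the setting of Section 2, suppose that $|\hat f_j|\le A/2$ for all $j\in\Gamma$. Then, for any choice of $\eta$,*

$$
E|Y-\tilde f(\mathbf{x})|\le A\,P(j_*\notin\Gamma_s)+E|Y-\hat f_{j_*}(\mathbf{x})|+E\left(\frac{2\log(K_s)}{\eta n}+\frac{\eta A^2}{2}\right).\tag{3.1}
$$

*In particular, if $\eta=c\sqrt{\log(K_s)/n}$ for a constant $c>0$, then*

$$
E|Y-\tilde f(\mathbf{x})|\le A\,P(j_*\notin\Gamma_s)+E|Y-\hat f_{j_*}(\mathbf{x})|+C\,E\left(\sqrt{\frac{\log(K_s)}{n}}\right),\tag{3.2}
$$

*with $C=2/c+cA^2/2$. The choice $c=2/A$ gives $C=2A$.*

**Remarks.**

1. Since $A\le A+B$, (3.2) contains both parts of the theorem of Wei and Yang. Their own tuning is $c=2/\sqrt V$, where $V=e^{t_0A}H(t_0)(A^2+B^2)\ge A^2$. For that choice $C=\sqrt V+A^2/\sqrt V$, which is at most the constant $2\sqrt V$ produced by their proof.

2. The requirement that $\eta$ be small cannot mean that every small $\eta$ works. Take $Y\equiv0$ and two candidates, $\hat f_1\equiv0$ and $\hat f_2\equiv A/2$, with no screening. For each $n$, the excess risk tends to $A/4$ as $\eta\to0$.

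3. The proof bounds the mean of the bounded variable $|Y-\tilde f(\mathbf{x})|-|Y-\hat f_{j_*}(\mathbf{x})|$, and $j_*$ may be any fixed index in $\Gamma$. In that form the result stays informative when $E|Y|=\infty$, as with Cauchy contamination.

4. The route through Hoeffding's lemma gives $\eta A^2/8$ in (3.1), and hence $C=A$ at its best tuning. Our shorter argument costs a factor of two in $C$.

Remark 2 shows that $\eta$ must be bounded from below. The next result shows that it need not be bounded from above.

**Theorem 2.** *Under the assumptions of Theorem 1, (3.1) also holds with $\eta A^2/2$ replaced by $8A\sqrt{\log(K_s)/n}$. Consequently, (3.2) holds with $C=2/c+8A$ whenever $\eta\ge c\sqrt{\log(K_s)/n}$ for a constant $c>0$.*

When $\log K\le n$, this covers every constant $\eta>0$, with $c=\eta$. The rate is classical for empirical risk minimization, which corresponds to $\eta\to\infty$. The proof combines the maximal inequality used in that case with the "be the leader" argument of Kalai and Vempala (2005) and with exchangeability. Høgsgaard, Rebeschini, and Wegel (2026) recently applied exchangeability to exponential weights for strongly convex losses. Mourtada and Gaïffas (2019) studied exponential weights for iid losses, mainly under a gap between the best risk and the others.

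## 4. Concluding Remarks

The weights depend on the absolute errors only through their differences, and these are bounded by $A$ however large the response is. This is why Conditions 2–4 can be dropped, and it accounts for most of the saving over the original proof. The saving over the standard analysis of exponential weights is more modest. The telescoping remains, while Hoeffding's lemma, or the expansion with its restriction on $\eta$, gives way to an interchange of two indices.

Like the theorem of Wei and Yang, our results concern the estimator of Section 2. They do not cover the practical version of $l_1$-ARM, which estimates the scales and fits the candidates on the full sample.

## 5. Appendix: Proofs

### 5.1. Proof of Theorem 1

Let $E_1$ denote expectation given $Z^{(1)}$. Sums over $j$ and $k$ run over $\Gamma_s$. Put

$$
\Delta=|Y-\tilde f(\mathbf{x})|-|Y-\hat f_{j_*}(\mathbf{x})|,\qquad
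\delta_j=|Y-\hat f_j(\mathbf{x})|-|Y-\hat f_{j_*}(\mathbf{x})|.
$$

Let $\delta_{j,i}$ be $\delta_j$ evaluated at $(\mathbf{x}_i,Y_i)$, and let $r_i=\sum_jW_{j,i}\delta_{j,i}$. By the triangle inequality,

$$
|\Delta|\le A,\qquad|\delta_j|\le A,\qquad|\delta_{k,i}-\delta_{j,i}|\le A.\tag{5.1}
$$

The weights $W_{j,i}$ depend only on the first $i-1$ observations, and both $(\mathbf{x},Y)$ and $(\mathbf{x}_i,Y_i)$ are independent of those. Hence, by convexity of the absolute value,

$$
mE_1\Delta\le\sum_{i=m+1}^nE_1\sum_jW_{j,i}\delta_j=E_1\sum_{i=m+1}^nr_i.\tag{5.2}
$$

Suppose that $j_*\in\Gamma_s$. We may take $K_s\ge2$, as otherwise $\Delta=0$. Write $w_i=W_{j_*,i}$. Since $\delta_{j_*,i}=0$, the definition of the weights gives

$$
\frac{w_i}{w_{i+1}}=\sum_jW_{j,i}e^{-\eta\delta_{j,i}}.\tag{5.3}
$$

Multiply this by Jensen's inequality $e^{\eta r_i}\le\sum_kW_{k,i}e^{\eta\delta_{k,i}}$ to get

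$$
\frac{w_i}{w_{i+1}}e^{\eta r_i}
\le\sum_{j,k}W_{j,i}W_{k,i}e^{\eta(\delta_{k,i}-\delta_{j,i})}
=\sum_{j,k}W_{j,i}W_{k,i}\cosh\{\eta(\delta_{k,i}-\delta_{j,i})\}
\le e^{\eta^2A^2/2}.\tag{5.4}
$$

The equality comes from interchanging $j$ and $k$ and averaging. The last step uses (5.1) and $\cosh u\le e^{u^2/2}$, which holds term by term in the power series.

Take the product of (5.4) over $m+1\le i\le n$. As $w_{m+1}=1/K_s$ and $w_{n+1}\le1$, we obtain

$$
\sum_{i=m+1}^nr_i\le\frac{\log(K_s)}{\eta}+\frac{m\eta A^2}{2}.
$$

By (5.2), $E_1\Delta\le2\log(K_s)/(\eta n)+\eta A^2/2$ when $j_*\in\Gamma_s$. By (5.1), $E_1\Delta\le A$ when $j_*\notin\Gamma_s$. Averaging over $Z^{(1)}$ gives (3.1), and substituting for $\eta$ gives (3.2). $\square$

### 5.2. Proof of Theorem 2

We keep the notation above. As before, it suffices to bound $E_1\Delta$ when $j_*\in\Gamma_s$ and $K_s\ge2$. For $i=m+t$ with $1\le t\le m-1$, put

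$$
\mu_j=E_1\delta_j,\qquad\bar\delta_{j,i}=\frac1t\sum_{l=m+1}^i\delta_{j,l},\qquad M_i=\max_{j\in\Gamma_s}(\mu_j-\bar\delta_{j,i}).
$$

The definition of the weights and (5.3) give $W_{j,i+1}e^{\eta\delta_{j,i}}=W_{j,i}\,w_{i+1}/w_i$. Summing over $j$ and applying Jensen's inequality, we find

$$
\sum_jW_{j,i+1}\delta_{j,i}\le\frac1\eta\log\frac{w_{i+1}}{w_i}.
$$

The weights $W_{j,i+1}$ are symmetric functions of observations $m+1,\dots,i$. The conditional mean of the left side is therefore unchanged when $\delta_{j,i}$ is replaced by $\bar\delta_{j,i}$. Since $\mu_j\le\bar\delta_{j,i}+M_i$, it follows that

$$
E_1\sum_jW_{j,i+1}\delta_j=E_1\sum_jW_{j,i+1}\mu_j\le\frac1\eta E_1\log\frac{w_{i+1}}{w_i}+E_1M_i.\tag{5.5}
$$

To bound $E_1M_i$, let $\delta_j'$ be an independent copy of $\delta_j$, given $Z^{(1)}$. For $\lambda>0$, the symmetrization used in (5.4) gives

$$
E_1e^{\lambda(\mu_j-\delta_j)}\le E_1e^{\lambda(\delta_j'-\delta_j)}=E_1\cosh\{\lambda(\delta_j'-\delta_j)\}\le e^{2\lambda^2A^2}.
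$$

By Jensen's inequality and independence,

$$
e^{\lambda tE_1M_i}\le\sum_jE_1e^{\lambda t(\mu_j-\bar\delta_{j,i})}\le K_se^{2t\lambda^2A^2}.
$$

Taking $\lambda=A^{-1}\sqrt{\log(K_s)/(2t)}$ yields $E_1M_i\le A\sqrt{8\log(K_s)/t}$.

In the middle expression of (5.2), the first term is at most $A\le A\sqrt{8\log(K_s)}$, and the other terms are bounded by (5.5). The logarithms add up to $\log(w_n/w_{m+1})\le\log(K_s)$. Thus

$$
mE_1\Delta\le\frac{\log(K_s)}{\eta}+A\sqrt{8\log(K_s)}\left(1+\sum_{t=1}^{m-1}\frac1{\sqrt t}\right)\le\frac{\log(K_s)}{\eta}+2A\sqrt{8m\log(K_s)}.
$$

Dividing by $m=n/2$ gives $E_1\Delta\le2\log(K_s)/(\eta n)+8A\sqrt{\log(K_s)/n}$. We conclude as in Section 5.1. $\square$
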